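# Variational Inference in Reinforcement Learning Made Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarbouriech, Lattimore and O'Donoghue cast exploration in reinforcement learning (RL) as inference of the state-action pairs visited by the optimal policy, and approximate this inference by a concave program, VAPOR. We ask how accurate a tractable program of this kind can be. Every belief has a smallest valid exploration bonus, which corresponds to exact inference, and VAPOR can exceed it by a polynomial factor. We construct polynomial-size concave programs that match it up to a logarithmic factor, in every finite MDP with known dynamics and for all independent or jointly Gaussian reward beliefs. For Gaussian beliefs, per-state-action bonuses then compete with *every* credible set, including sets over which planning is intractable. This answers a Bayesian form of a question of Osband and Van Roy. Allowing known rewards to vary between episodes, we also determine the optimal Bayes regret of every MDP and every Gaussian prior of bounded signal-to-noise ratio, up to logarithms, and show that the variational policy attains it. A two-sided reduction extends the tightness of the bonus to unknown Dirichlet dynamics.

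## 1 Introduction

An agent that learns by acting must decide how much its uncertainty is worth. Thompson sampling (TS) does so implicitly, by acting optimally for an environment drawn from the posterior. Optimistic and variational methods do so explicitly, by adding a bonus to the expected reward. An explicit objective can be differentiated, constrained and inspected, but it is only as good as its bonus.

Tarbouriech, Lattimore and O'Donoghue [1] connected the two approaches. They identified the proper target of 'RL as inference' [2] as the posterior probability $\mathbb P_{\Gamma^\star}$ that the optimal policy visits each state-action pair. TS samples from this probability, and their program VAPOR approximates it. They bound the approximation error by the slack in VAPOR's upper bound on the expected optimal value, and leave the size of that slack undetermined.

There were reasons to expect the slack to be large for any tractable method. Osband and Van Roy [4] observed that bonuses computed separately for each state-action pair add up errors that would in fact cancel, while planning over ellipsoids can be NP-hard. They argued that an optimistic algorithm as efficient as posterior sampling would probably be intractable, and left the question open for finite MDPs. The worst-case version has been settled [5]. We address the version that their examples test, in which the bonus must be right for each MDP and each belief.

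Our results concern **the smallest valid exploration bonus**, denoted by $W$.

- We show that VAPOR can be far from $W$, and can commit to an action whose probability of optimality is exponentially small (Section 3).
- We give a concave program that matches $W$ up to a logarithmic factor for arbitrary independent beliefs, with no assumption on their tails (Theorem 1).
- For correlated Gaussian beliefs, it suffices to optimize VAPOR over potential-based reward shapings (Theorem 2). The same idea yields per-state-action bonuses that compete with all credible sets (Theorem 3).
- We prove upper and lower regret bounds for each MDP and Gaussian prior, in the worst case over known reward offsets. For bounded signal-to-noise ratio they match up to logarithms (Theorem 4).
- We reduce unknown dynamics to known dynamics in both directions, at the cost of constant factors and a regret term polylogarithmic in time (Section 5).

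## 2 Preliminaries

We use the layered MDP of [1], with horizon $L$, $S$ states in total and initial distribution $\rho$. Each state has at most $A$ actions. We discard unreachable states and write $e=(s,a)$ for a state-action pair, $P_e$ for its transition law and $r_e$ for its mean reward. The number of pairs is $n$, with $2\le n\le SA$. The dynamics are known until Section 5.

**Occupancy measures.** The occupancy measures form the polytope
$$\Lambda=\{\lambda\in\mathbb R^n_+:B\lambda=\rho\},\qquad (B\lambda)_s=\sum_a\lambda_{s,a}-\sum_eP_e(s)\lambda_e .$$
To *play* $\lambda$ is to follow the policy $\pi(a\mid s)\propto\lambda_{s,a}$. The optimal value of a reward vector $v$ is $h(v)=\max_{\lambda\in\Lambda}v^\top\lambda$. We write $\operatorname{osc}(v)=h(v)+h(-v)$, which is a seminorm.

Let $\bar\lambda_e=\max_{\lambda\in\Lambda}\lambda_e$. Choose a maximizer for each $e$, and let $\lambda^\circ$ be their average. Both are computed by dynamic programming. We will use the mixture
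$$\lambda^{[\delta]}=(1-\delta)\lambda+\delta\lambda^\circ\ \ge\ (\delta/n)\bar\lambda .$$

**Bayesian RL.** Under the agent's beliefs, $r=\mu+\xi$ with $\mu$ deterministic and $\xi$ integrable and centered. Define
$$F_\kappa=\mathbb E\,h(\mu+\kappa\xi),\qquad \operatorname{Reg}(\lambda)=F_1-\mu^\top\lambda .$$
Thus $F_1$ is the expected optimal value, and $F_\kappa$ is the same quantity with the uncertainty inflated by $\kappa$. The expected regret of playing $\lambda$ once is $\operatorname{Reg}(\lambda)$. If $\lambda^\star$ is the optimal occupancy measure for $r$, then $\mathbb P_{\Gamma^\star}=\mathbb E\lambda^\star$, which is also the expected occupancy measure of TS [1, Lemma 8].

A learning algorithm commits to a policy, possibly at random, at the start of each of $N$ episodes. We set $T=NL$. A superscript $t$ refers to the posterior before episode $t$, and $\lambda^t$ is the expected occupancy measure in that episode given the history.

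### 2.1 Previous Variational Approach

When each $r_e$ is $\sigma_e$-sub-Gaussian, VAPOR maximizes $\mu^\top\lambda+W_{\rm V}(\lambda)$ over $\Lambda$, where
$$W_{\rm V}(\lambda)=\sum_e\sigma_e\lambda_e\sqrt{2\log(1/\lambda_e)} .$$
This extends a bandit construction [3], and its maximum is at least $F_1$ [1, Lemma 4]. The proof bounds how far the belief about $r_e$ can move upon learning that $e$ is optimal. It does this separately for each pair, so the resulting conditional beliefs need not be consistent with one another.

## 3 The Bonus of Exact Inference

A *rule* is a random element $x$ of $\Lambda$ that may depend on the unknown rewards.

**Definition 1 (Exact bonus).** For $\lambda\in\Lambda$,
$$W(\lambda)=\sup\{\mathbb E[x^\top\xi]: x\text{ is a rule and }\mathbb Ex=\lambda\}.$$

The next lemma is the standard duality between perturbation and regularization [7, 8], read in terms of exploration.

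**Lemma 1.** *The function $W$ is concave and nonnegative, and does not depend on $\mu$. Moreover:*

1. *$F_\kappa=\max_{\lambda\in\Lambda}\{\mu^\top\lambda+\kappa W(\lambda)\}$ for all $\kappa\ge0$.*
2. *$\operatorname{Reg}(\lambda)\ge W(\lambda)$ for all $\lambda$, with equality at $\lambda=\mathbb P_{\Gamma^\star}$.*
3. *If $G$ is continuous and concave, and $F_1\le\max_\lambda\{\mu^\top\lambda+G(\lambda)\}$ for every $\mu$, then $G\ge W$.*

So every algorithm has Bayes regret at least $\mathbb E\sum_tW^t(\lambda^t)$ along its own run, and TS pays exactly this amount. No valid concave bonus is smaller than $W$. The difficulty is that Definition 1 optimizes over functions of $n$ variables.

### 3.1 Instructive Example

The following MDP adapts an example of [4]. The initial state has two actions. The safe action yields a known return of $0$. The risky action costs $1$ and leads to one of $M\ge200$ leaves, chosen uniformly. Each leaf has one action. The leaf rewards have independent $\mathcal N(0,1)$ priors and are observed with $\mathcal N(0,1)$ noise.

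| Policy | Initial probability of the risky action | Bayes regret over $M$ episodes |
|---|---|---|
| TS | $\le e^{-M/2}$ | $\le3M^2e^{-M/2}$ |
| VAPOR | $1$ | $\ge0.9M$ |
| Shaped VAPOR (Section 4) | $\le e^{-M/2}$ | $\le3M^2e^{-M/2}$ |

The entries are proved in Appendix B.2. VAPOR reasons as if the optimal policy could visit each leaf exactly when that leaf is good. The dynamics do not allow this. The missing requirement is that *the probability of optimality must remain an occupancy measure after conditioning on any one unknown*. We now show that, up to a logarithm, nothing else is missing.

## 4 A Tight Variational Approach

### 4.1 Information Theoretic Bounds

**Assumption 1.** $\xi=\sum_{i=1}^d\xi^i$ for independent, centered, integrable random vectors $\xi^i\in\mathbb R^n$.

Independent priors are the case of one factor per pair. The assumption also covers shared additive factors and all Gaussian beliefs.

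For each factor we introduce a function $x^i=x^i(\xi^i)$ with values in $\Lambda$. It represents the probability of optimality given that factor alone. Define
$$W_{\rm pair}(\lambda)=\sup\sum_{i=1}^d\mathbb E[(x^i)^\top\xi^i],$$
subject to $\mathbb Ex^i=\lambda$ for each $i$, and
$$\sum_{i=1}^d\mathbb E\Big[x^i_e\log\frac{x^i_e}{\lambda_e}\Big]\le\lambda_e\log\frac{\bar\lambda_e}{\lambda_e}\qquad\text{for each }e. \tag{1}$$
Constraint (1) says that learning that $e$ is optimal conveys at most $\log(\bar\lambda_e/\lambda_e)$ nats, and that all factors share this budget.

The constraints are jointly convex in $(\lambda,x^1,\dots,x^d)$, so $W_{\rm pair}$ is concave. For finitely supported factors this is an exponential cone program with $O(n\sum_i|\operatorname{supp}\xi^i|)$ variables. Bounded independent rewards can be replaced by their conditional means on a grid of width $\eta$, which changes $W$ by at most $L\eta$.

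**Theorem 1.** *Under Assumption 1, $W\le W_{\rm pair}$ on $\Lambda$. If $\lambda\ge\gamma\bar\lambda$ for some $\gamma\in(0,1]$, then*
$$W_{\rm pair}(\lambda)\le2\log(7nd/\gamma^2)\,W(\lambda).$$

The second inequality requires us to assemble $d$ separate conditional probabilities into one rule. We add their deviations from $\lambda$ and shrink the sum by a logarithm. The flow equations survive because they are linear. Constraint (1) keeps each coordinate nonnegative with high probability. A union bound is therefore needed over only $n$ coordinates, although there are exponentially many policies.

### 4.2 Gaussian Beliefs and Reward Shaping

**Assumption 2.** $\xi=Cg$, where $g\sim\mathcal N(0,I_n)$ and $C=\Sigma^{1/2}$ for a covariance matrix $\Sigma$.

Write $U_e$ for row $e$ of a matrix $U$, and $\|\cdot\|$ for the Euclidean norm. Give each state a vector $\Phi_s\in\mathbb R^n$, and let
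$$C^\Phi_e=C_e+\sum_{s'}P_e(s')\Phi_{s'}-\Phi_s .$$
Then $\|C_e^\Phi\|$ is the standard deviation of the reward at $e$ after shaping by the random potential $\langle\Phi_s,g\rangle$. Shaping shifts the values of all policies equally [10]. It therefore leaves $\mathbb P_{\Gamma^\star}$ unchanged, but it can change VAPOR's bonus greatly. For $w\in\mathbb R^n_+$, define
$$\mathcal S_\Sigma(w)=\min_\Phi\sum_ew_e\|C^\Phi_e\|=\max\{\langle C,U\rangle:\ BU=0,\ \|U_e\|\le w_e\ \forall e\}, \tag{2}$$
and set
$$W_{\rm shape}(\lambda)=\mathcal S_\Sigma(\psi(\lambda)),\qquad\psi_e(\lambda)=\lambda_e\sqrt{2\log(\bar\lambda_e/\lambda_e)} .$$
This bonus is concave, because $\psi$ is concave and $\mathcal S_\Sigma$ is concave and nondecreasing. Taking $\Phi=0$ shows that $W_{\rm shape}\le W_{\rm V}$.

**Theorem 2.** *Under Assumption 2, let $\kappa_0=2\sqrt{2\log(24n)}$. For every $\lambda\in\Lambda$,*
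$$\mathcal S_\Sigma(\lambda)/\kappa_0\ \le\ W(\lambda)\ \le\ W_{\rm shape}(\lambda).$$
*In particular, $W_{\rm shape}(\lambda)\le\kappa_0\sqrt{2\log(1/\gamma)}\,W(\lambda)$ whenever $\lambda\ge\gamma\bar\lambda$.*

### 4.3 Optimization Problem

Let $\widehat W$ be $W_{\rm pair}$ or $W_{\rm shape}$, and consider the concave program
$$\widehat F=\max_{\lambda\in\Lambda}\ \mu^\top\lambda+\widehat W(\lambda). \tag{3}$$
*Shaped VAPOR* is the algorithm that plays a solution of (3), with $\widehat W=W^t_{\rm shape}$, in each episode $t$. It has no tuning parameter and depends on the history only through the posterior.

Fix $\delta\in(0,1/2]$. Theorems 1 and 2 give a factor $\kappa=O(\log(nd/\delta))$, with $d=n$ in the Gaussian case, such that $\widehat W(\lambda^{[\delta]})\le\kappa W(\lambda^{[\delta]})$ for all $\lambda$.

**Corollary 1.** *Let $\hat\lambda$ solve (3), and let $\epsilon=\delta\operatorname{osc}(\mu)$. Then*
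$$F_1\le\widehat F\le F_{2\kappa}+\epsilon,\qquad \operatorname{Reg}(\hat\lambda)\le F_{4\kappa}-F_0+\epsilon,\qquad \operatorname{Reg}(\hat\lambda^{[\delta]})\le2\kappa W(\hat\lambda^{[\delta]})+\epsilon .$$

The first statement says that the slack of the relaxation amounts to at most a logarithmic inflation of the uncertainty. In the second, $F_{4\kappa}-F_0$ is the smallest one-episode regret of any policy, TS included, under the inflated belief. The third matches the lower bound of Lemma 1(2) up to the factor $2\kappa$.

The same construction gives an optimistic algorithm of the classical form, with one bonus per pair.

**Theorem 3.** *Under Assumption 2, let $\delta\in(0,1)$ and $z=\sqrt{2\log(2n/\delta)}$. Let $(\hat\lambda,\Phi)$ be a saddle point of*
$$\max_{\lambda\in\Lambda}\min_\Phi\ \sum_e\lambda_e\big(\mu_e+z\|C_e^\Phi\|\big),$$
*and put $b_e=z\|C^\Phi_e\|$. Then $\hat\lambda$ is optimal for the rewards $\mu+b$, and the following hold.*

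1. *With probability at least $1-\delta$, all $\lambda,\lambda'\in\Lambda$ satisfy $|\xi^\top(\lambda-\lambda')|\le b^\top(\lambda+\lambda')$. On this event $h(r)-r^\top\hat\lambda\le2b^\top\hat\lambda$.*
2. *$b^\top\hat\lambda=z\mathcal S_\Sigma(\hat\lambda)\le z\kappa_0W(\hat\lambda)$, and $h(\mu+b)\le F_{z\kappa_0}$.*
3. *For every measurable set $\mathcal C$ with $\mathbb P(r\in\mathcal C)\ge0.95$,*
$$h(\mu+b)\le\sup_{r'\in\mathcal C}h\big(\mu+2z\kappa_0(r'-\mu)\big).$$

The saddle point is found by a second-order cone program. By part 1, its bonuses control all differences between policies, which is what regret depends on. By part 3, it is no more optimistic than the best credible set dilated by $O(\log(n/\delta))$, whatever the shape of that set.

### 4.4 Bayesian Regret Analysis

**Learning problem.** The prior satisfies Assumption 2, and rewards are observed with independent $\mathcal N(0,\nu^2)$ noise. Before episode $t$, a vector of *offsets* $\theta^t$ is announced, which may depend on the history. The mean rewards in that episode are $r+\theta^t$, and regret is measured against $h(r+\theta^t)$.

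The usual problem is $\theta^t=0$. Offsets model known costs that vary over time, and they isolate what a gap-free regret bound measures. For instance, the proof of [1, Theorem 1] does not depend on the value of the posterior mean, so it holds under any offsets.

After visit counts $m\in\mathbb R^n_+$, the posterior covariance is
$$\Sigma(m)=C\big(I+X(m)\big)^{-1}C,\qquad X(m)=\nu^{-2}C\operatorname{diag}(m)C .$$
Define the deterministic quantity
$$\mathcal R_N=\max_{y^1,\dots,y^N\in\Lambda}\ \sum_{t=1}^N\mathcal S_{\Sigma(y^1+\dots+y^{t-1})}(y^t).$$
The *signal-to-noise ratio* $\beta$ is the largest operator norm of $X(v)$ over indicator vectors $v$ of trajectories. It equals $\max_e\Sigma_{ee}/\nu^2$ for independent priors, and is at most $L$ times that in general.

**Theorem 4.** *For every MDP, every Gaussian prior and every $N$:*

1. *Under any offsets, Shaped VAPOR and TS have Bayes regret at most $8\sqrt{1+\beta}\,\log(n(N+1))\,\mathcal R_N$.*
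2. *Under any offsets, the policy of Theorem 3 run with confidence parameter $\delta/N$ has regret at most $4\sqrt{1+\beta}\,\log(2nN/\delta)\,\mathcal R_N$, with probability at least $1-2\delta$.*
3. *There is a rule for choosing offsets under which every algorithm has Bayes regret at least $\mathcal R_N/\kappa_0$.*

For bounded $\beta$, variational inference, optimism and sampling are thus all optimal up to logarithms, for each MDP and prior separately. This fails for VAPOR. In Section 3.1 we have $\beta=1$ and $\mathcal R_M\le\sqrt M$, while VAPOR's regret is at least $0.9M$.

The lower bound also rests on Theorem 2. The function $\mathcal S_{\Sigma(m)}(\lambda)$ is convex in $m$, so its subgradients assign a price to each observation. When the offsets charge those prices, no exploration strategy can improve on the reference sequence in $\mathcal R_N$ by more than the factor $\kappa_0$.

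## 5 Extension to Unknown Transition Dynamics

The reduction in [1, Lemma 6] replaces uncertainty about transitions by Gaussian reward noise of worst-case variance. It gives only an upper bound, whereas tightness needs a bound in each direction. Let $k_e$ be one plus the number of past visits to $e$.

**Assumption 3.** After every history, the mean rewards $r_e\in[0,1]$ and the rows $P_e$ are mutually independent. Each $P_e$ is Dirichlet with total mass at least $k_e$. Each $r_e$ is $(\nu/\sqrt{k_e})$-sub-Gaussian, with $\nu\le L$.

Beta priors with Bernoulli rewards satisfy the last condition with $\nu=1/2$ [22].

Let $\bar P=\mathbb EP$. In this section $\Lambda$, $h$ and $\lambda^\circ$ refer to $\bar P$. Let $\bar V$ be the optimal value function of the mean MDP $(\bar P,\mu)$, and define
$$\Delta_e=\bar V(s)-\mu_e-\bar P_e\bar V\ge0,\qquad \xi_e=r_e-\mu_e+(P_e-\bar P_e)\bar V .$$
The coordinates of this $\xi$ are independent and centered, so Theorem 1 applies to its bonuses $W$ and $W_{\rm pair}$.

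**Lemma 2.** *Let $\ell>0$ and $\omega_e=13L^{3/2}\ell/k_e$. Under Assumption 3, with probability at least $1-10ne^{-\ell}$,*
$$h\big(\xi-\tfrac32\Delta-\omega\big)\ \le\ \rho^\top(V^\star-\bar V)\ \le\ h\big(\xi-\tfrac12\Delta+\omega\big).$$

> **Algorithm 1.** Set $\ell=\log(20nL^2N)$ and $\delta=1/(2T)$. In each episode:
> 1. Compute $\bar P$, $\Delta$, $\omega$ and the laws of the $\xi_e$ from the posterior.
> 2. Find $\hat\lambda\in\arg\max_{\lambda\in\Lambda}\ (\omega-\tfrac12\Delta)^\top\lambda+W_{\rm pair}(\lambda)$.
> 3. Play $\hat\lambda^{[\delta]}$.

**Theorem 5.** *Under Assumption 3, let $E_N=13L^{3/2}n\ell(1+\log N)+1$, with $\ell$ as in Algorithm 1. Every algorithm has Bayes regret at least*
$$\tfrac23\Big(\mathbb E\sum_tW^t(\lambda^t)-E_N\Big).$$
*Algorithm 1 has Bayes regret at most*
$$4\log(28n^4T^2)\,\mathbb E\sum_tW^t(\lambda^t)+2E_N+1 .$$
*Each sum is taken along the run of the algorithm concerned. The upper bound is always $\widetilde O\big(\sqrt{(L+\nu^2)SAT}+L^{3/2}SA\big)$.*

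For constant $\nu$, the leading term removes the factor $\sqrt L$ by which [1, Theorem 2] exceeds the minimax rate. That rate is already known for optimism [5] and posterior sampling [6]. The new part is the comparison with $W$, which can be far smaller than its worst case.

## 6 Connections

**Stochastic programming.** Bounds on expected longest paths from marginal laws go back to Meilijson and Nádas [11]. Linear constraints on cross moments, such as $BU=0$, appear in moment relaxations [12] and in primal and dual linear decision rules [13]. Theorems 1 and 2 combine such constraints with an information budget and bound the resulting gap on every instance.

**Gaussian suprema.** Deterministic approximations of the expected supremum of a Gaussian process were given by Ding, Lee and Peres [14] and by Meka [15]. Their running time is polynomial in the number of points, which here is the number of policies. Our Theorems 1–3 use only that $\Lambda$ is a polytope of the form $\{\lambda\ge0:B\lambda=\rho\}$. With $\mu=0$, Corollary 1 therefore gives a deterministic $O(\log n)$-approximation to the Gaussian width of any projection of a polytope given by $n$ inequalities. Gaussian widths have also been used to design experiments in linear bandits [19].

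**Level-one inequalities.** The validity of (1) is the entropy argument behind Chang's inequality [9], and the constraint in $W_{\rm shape}$ is its Gaussian form. Losing a logarithm when keeping only the linear part of a function is familiar from $K$-convexity [16]. Hypercontractivity and bounded independence have been used in a related way to bound the size of extended formulations from below [17, 18].

## 7 Conclusion

A tractable variational objective can value uncertainty as accurately as exact inference, up to a logarithm. It needs one addition to VAPOR: conditional probabilities of optimality must obey the flow equations and share an information budget. For Gaussian beliefs this amounts to choosing the best reward shaping, and it places optimism, variational inference and posterior sampling within logarithmic factors of the same optimal regret. Appendix A lists what remains open.

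# Appendix

## A Limitations

- Our guarantees concern the bonus, the value and the regret. They do not bound the total variation distance from $\hat\lambda$ to $\mathbb P_{\Gamma^\star}$.
- We do not know whether a polynomial-size program can achieve a constant factor. Shaped VAPOR cannot. In a bandit where half the arms pay $g_1$ and half pay $-g_1$, the uniform $\lambda$ has $W=\sqrt{2/\pi}$ and $W_{\rm shape}=\sqrt{2\log n}$.
- The optimality in Theorem 4 is in the worst case over history-dependent offsets. It does not assert near Bayes-optimality for each fixed prior mean. It is proved only for known dynamics and Gaussian priors.
- The probabilities in Theorem 3 are posterior probabilities. We make no frequentist claim.
- The programs have at least of order $n^2$ variables for independent priors, so solving one costs more than drawing one Thompson sample.

## B Proofs

### B.1 Proof of Lemma 1

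Replacing a rule $x$ by $\mathbb E[x\mid\xi]$ changes neither $\mathbb Ex$ nor $\mathbb E[x^\top\xi]$. We may therefore take rules to be functions of $\xi$. Averaging two rules proves concavity, and the constant rule gives $W\ge0$.

A rule with mean $\lambda$ satisfies
$$F_\kappa\ge\mathbb E[x^\top(\mu+\kappa\xi)]=\mu^\top\lambda+\kappa\,\mathbb E[x^\top\xi].$$
Equality holds when $x$ is optimal for $\mu+\kappa\xi$. This proves parts 1 and 2.

For part 3, Fenchel duality and the hypothesis give
$$G(\lambda)=\inf_\mu\Big\{\max_{\lambda'}\big(\mu^\top\lambda'+G(\lambda')\big)-\mu^\top\lambda\Big\}\ge\inf_\mu\{F_1-\mu^\top\lambda\}\ge W(\lambda).\qquad\blacksquare$$

### B.2 Analysis of the Instructive Example

Let $\bar r\sim\mathcal N(0,1/M)$ be the average leaf reward, and let $p$ be the probability of the risky action.

**VAPOR.** Its objective is $p(\bar\mu-1)+\bar\sigma p\sqrt{2\log(M/p)}$, where $\bar\mu$ and $\bar\sigma$ average the posterior means and standard deviations of the leaves. This is concave in $p$, and its derivative at $p=1$ is
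$$\bar\mu-1+\bar\sigma\Big(\sqrt{2\log M}-1/\sqrt{2\log M}\Big).$$
During the first $M$ episodes, Jensen's inequality gives $\bar\sigma\ge1/\sqrt2$. For $M\ge200$ the derivative is then positive whenever $\bar\mu\ge-1$, and so $p=1$. By Chebyshev's inequality, this has probability at least $1-1/M$ in each episode. The expected regret of an episode is therefore at least
$$\mathbb E[p(1-\bar r)]\ge1-1/M-1/\sqrt M\ge0.9 .$$

**TS and Shaped VAPOR.** Initially TS has $p=\mathbb P(\bar r>1)\le e^{-M/2}$. For Shaped VAPOR, take $\Phi_s=C_e$ at each leaf, where $e$ is its only pair, and $\Phi_s=0$ elsewhere. The only nonzero shaped row is that of the risky action, with norm $M^{-1/2}$. Hence $W_{\rm shape}\le p\sqrt{2\log(1/p)/M}$. The maximum in (3) is nonnegative, so $W_{\rm shape}\ge p$ at the solution. This forces $p\le e^{-M/2}$.

For either algorithm, the belief does not change until the risky action is taken. The event that it is ever taken is thus independent of $r$ and has probability at most $Me^{-M/2}$. The Bayes regret is at most
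$$M\,\mathbb E(\bar r-1)_++M^2e^{-M/2}\,\mathbb E|\bar r-1|\le3M^2e^{-M/2}.$$
The same $\Phi$ gives $\mathcal S_\Sigma\le M^{-1/2}$ on $\Lambda$. By the monotonicity in Lemma 3 below, $\mathcal R_M\le\sqrt M$. $\blacksquare$

### B.3 Proof of Theorem 1

**First inequality.** Let $x$ be a rule with mean $\lambda$, and set $x^i=\mathbb E[x\mid\xi^i]$. Then $x^i\in\Lambda$, $\mathbb Ex^i=\lambda$ and $\sum_i\mathbb E[(x^i)^\top\xi^i]=\mathbb E[x^\top\xi]$.

Constraint (1) is trivial if $\lambda_e=0$. Otherwise, reweight the joint law of the factors by the density $x_e/\lambda_e\le\bar\lambda_e/\lambda_e$. The reweighted law has relative entropy at most $\log(\bar\lambda_e/\lambda_e)$, and its $i$th marginal has density $x^i_e/\lambda_e$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. This gives (1).

**Second inequality.** Let $(x^i)$ be feasible, with objective value $w$. Put
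$$u=\sum_i(x^i-\lambda),\qquad\tau=\log(7nd/\gamma^2)\ge1 .$$
Then $Bu=0$ and $\mathbb Eu=0$. By independence, $\mathbb E[u^\top\xi]=w$.

*Step 1: the lower tail of $u$.* Let $\varphi^i_e=x^i_e/\lambda_e-1\ge-1$, which is centered. For $\varphi\ge-1$,
$$\exp(-\varphi)\le1-2\varphi+(1+\varphi)\log(1+\varphi).$$
Indeed, the two sides agree to first order at $0$, and their second derivatives satisfy $\exp(-\varphi)\le1/(1+\varphi)$. Consequently
$$\mathbb E\exp(-\varphi_e^i)\le\exp(K^i_e),\qquad K^i_e=\mathbb E[(1+\varphi^i_e)\log(1+\varphi^i_e)]\ge0 .$$
By (1), $\sum_iK_e^i\le\log(1/\gamma)$. Let $Y_e=\exp(-u_e/\lambda_e)=\prod_i\exp(-\varphi^i_e)$. Independence and $\exp(-\varphi^i_e)\le3$ give
$$\mathbb EY_e\le1/\gamma,\qquad\mathbb E[Y_e\operatorname{osc}(\xi^i)]\le(3/\gamma)\,\mathbb E\operatorname{osc}(\xi^i).$$
Set $\eta=\exp(-\tau)\sum_eY_e$. We have $\operatorname{osc}(\xi)\le\sum_i\operatorname{osc}(\xi^i)$, and Jensen's inequality gives $\mathbb E\operatorname{osc}(\xi^i)\le\mathbb E\operatorname{osc}(\xi)$. Hence
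$$\mathbb E\eta\le\tfrac17,\qquad\mathbb E[\eta\operatorname{osc}(\xi)]\le\tfrac{3\gamma}7\,\mathbb E\operatorname{osc}(\xi). \tag{4}$$

*Step 2: a rule with mean $\lambda$.* Since $a\le\exp(a)$ for all real $a$, we have $-u_e/\lambda_e-\tau\le\eta\le\tau\eta$. Therefore
$$x'=\lambda+\frac{u}{\tau(1+\eta)}$$
is nonnegative and belongs to $\Lambda$. From $\mathbb Eu=0$ we get $\mathbb E[(1+\eta)x']=(1+\mathbb E\eta)\lambda$. It follows that
$$x''=\frac{x'+\mathbb E[\eta x']}{1+\mathbb E\eta}$$
is a rule with mean $\lambda$. Hence $\mathbb E[x'^\top\xi]=(1+\mathbb E\eta)\,\mathbb E[x''^\top\xi]\le\frac87W(\lambda)$.

*Step 3: the remainder.* Choose $v=v(\xi)\in\Lambda-\Lambda$ with $v^\top\xi=\operatorname{osc}(\xi)$. Since $|v_e|\le\bar\lambda_e$, the vector $\lambda+\frac\gamma2(v-\mathbb Ev)$ is a rule with mean $\lambda$. Thus $\gamma\,\mathbb E\operatorname{osc}(\xi)\le2W(\lambda)$. Combining this with (4) and Step 2,
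$$\frac w\tau=\mathbb E[(1+\eta)(x'-\lambda)^\top\xi]\le\mathbb E[x'^\top\xi]+\mathbb E[\eta\operatorname{osc}(\xi)]\le\Big(\frac87+\frac67\Big)W(\lambda).\qquad\blacksquare$$

### B.4 Proof of Theorem 2

We have $C^\Phi=C-B^\top\Phi$. The equality in (2) is the minimax theorem applied to $\langle C^\Phi,U\rangle$, with $U$ in the compact set $\{\|U_e\|\le w_e\ \forall e\}$. The minimum is attained, because it minimizes a norm over the affine space of matrices with rows $w_eC_e^\Phi$.

**Upper bound.** For a rule $x$ with mean $\lambda$, let $U=\mathbb E[xg^\top]$. Then $BU=0$ and $\langle C,U\rangle=\mathbb E[x^\top\xi]$. If $\lambda_e=0$ then $U_e=0$. Otherwise, Jensen's inequality under the density $x_e/\lambda_e$ gives, for every vector $a$,
$$\exp\big(\langle a,U_e\rangle/\lambda_e\big)\le\mathbb E\big[(x_e/\lambda_e)\exp\langle a,g\rangle\big]\le(\bar\lambda_e/\lambda_e)\exp(\|a\|^2/2).$$
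Taking $a=U_e/\lambda_e$ yields $\|U_e\|\le\psi_e(\lambda)$. So $U$ is feasible for $W_{\rm shape}(\lambda)$.

**Lower bound.** Let $U$ and $\Phi$ attain $\mathcal S:=\mathcal S_\Sigma(\lambda)$ in (2). Because $BU=0$,
$$Z:=(Ug)^\top Cg=\sum_e\langle U_e,g\rangle\langle C^\Phi_e,g\rangle .$$
We have $\mathbb EZ=\mathcal S$. The triangle inequality and Gaussian fourth moments give
$$(\mathbb EZ^2)^{1/2}\le\sqrt3\sum_e\lambda_e\|C_e^\Phi\|=\sqrt3\,\mathcal S .$$
For any event $G$, Cauchy–Schwarz therefore gives
$$\mathbb E[Z\mathbf 1_G]\ge\Big(1-\sqrt{3\,\mathbb P(G^c)}\Big)\mathcal S. \tag{5}$$
Let $\tau=\kappa_0/2$ and $G_0=\{|\langle U_e,g\rangle|\le\tau\lambda_e\ \forall e\}$. Then $\mathbb P(G_0^c)\le2n\exp(-\tau^2/2)=1/12$. The vector $x=\lambda+\mathbf 1_{G_0}Ug/\tau$ belongs to $\Lambda$. It has mean $\lambda$ because $G_0$ is symmetric under $g\mapsto-g$. By (5), $\mathbb E[x^\top\xi]\ge\mathcal S/(2\tau)=\mathcal S/\kappa_0$.

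The last claim follows from $\psi(\lambda)\le\sqrt{2\log(1/\gamma)}\,\lambda$. $\blacksquare$

### B.5 Proof of Corollary 1

The maximum in (3) is attained. For $W_{\rm shape}$ this follows from upper semicontinuity. For $W_{\rm pair}$ it follows from weak-$*$ compactness of the feasible set in $L^\infty$.

Since $\widehat W\ge W$, Lemma 1 gives $\widehat F\ge F_1\ge F_0$. Hence $\operatorname{Reg}(\hat\lambda)\le\widehat W(\hat\lambda)$. Concavity and nonnegativity of $\widehat W$ give
$$\widehat W(\hat\lambda)\le2\widehat W(\hat\lambda^{[\delta]})\le2\kappa W(\hat\lambda^{[\delta]}).$$
Also $|\mu^\top(\hat\lambda-\hat\lambda^{[\delta]})|\le\epsilon$. These facts prove the third statement and, with Lemma 1(1), the first. For the second,
$$F_{4\kappa}\ge\mu^\top\hat\lambda^{[\delta]}+4\kappa W(\hat\lambda^{[\delta]})\ge\widehat F+\widehat W(\hat\lambda)-\epsilon\ge F_0+\operatorname{Reg}(\hat\lambda)-\epsilon.\qquad\blacksquare$$

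### B.6 Proof of Theorem 3

The objective is linear in $\lambda$ and convex in $\Phi$. Its maximum over $\lambda$ is coercive in $C^\Phi$, since $\lambda^\circ>0$. A saddle point therefore exists. The saddle conditions say that $\hat\lambda$ is optimal for $\mu+b$ and that $b^\top\hat\lambda=z\mathcal S_\Sigma(\hat\lambda)$. Part 2 follows from Theorem 2 and Lemma 1(1).

For part 1, a union bound gives $|\langle C_e^\Phi,g\rangle|\le b_e$ for all $e$, with probability at least $1-\delta$. Since $B(\lambda-\lambda')=0$, we have $\xi^\top(\lambda-\lambda')=(C^\Phi g)^\top(\lambda-\lambda')$, which proves the first claim. On the same event,
$$r^\top(\lambda^\star-\hat\lambda)\le(\mu+b)^\top(\lambda^\star-\hat\lambda)+2b^\top\hat\lambda\le2b^\top\hat\lambda .$$

For part 3, use the notation of Appendix B.4 with $\lambda=\hat\lambda$. Let $G$ be the event that $G_0$ holds and both $\mu+Cg$ and $\mu-Cg$ lie in $\mathcal C$. Then $\mathbb P(G^c)\le\frac1{12}+\frac1{10}$. By (5), some $g\in G$ has $Z\ge\mathcal S/4$. For this $g$, both $\hat\lambda\pm Ug/\tau$ lie in $\Lambda$. With $K=2z\kappa_0=4z\tau$,
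$$\max_\pm h(\mu\pm KCg)\ge\frac12\sum_\pm(\mu\pm KCg)^\top(\hat\lambda\pm Ug/\tau)=\mu^\top\hat\lambda+\frac{KZ}\tau .$$
The right side is at least $\mu^\top\hat\lambda+z\mathcal S=h(\mu+b)$. $\blacksquare$

### B.7 Proof of Theorem 4

We need two lemmas. The convexity in the first is that of a classical design criterion [23].

**Lemma 3.** *If $\Sigma'\preceq a\Sigma''$, then $\mathcal S_{\Sigma'}\le\sqrt a\,\mathcal S_{\Sigma''}$. For fixed $\lambda$, the map $m\mapsto\mathcal S_{\Sigma(m)}(\lambda)$ is convex on the open convex set $\{m:I+X(m)\succ0\}$, which contains $\mathbb R^n_+$.*

*Proof.* The feasible set in (2) is invariant under right multiplication by orthogonal matrices. Maximizing over these first gives
$$\mathcal S_\Sigma(w)=\max_U\operatorname{tr}\big[(U^\top\Sigma U)^{1/2}\big]$$
over the same feasible set. This proves the first claim.

For the second, put $K=CU$ and $J=I+X(m)$. If $K$ is invertible, then
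$$\operatorname{tr}\big[(K^\top J^{-1}K)^{1/2}\big]=\operatorname{tr}\big[(K^{-1}JK^{-\top})^{-1/2}\big].$$
This is convex in $J$, because the trace of a convex scalar function is convex. Singular $K$ follow by continuity. Finally, a maximum of convex functions is convex. $\blacksquare$

**Lemma 4.** *For any algorithm, let $\hat m^t$ be the visit counts before episode $t$, and let $m^t=\sum_{j<t}\lambda^j$. With probability at least $1-ne^{-\ell}$,*
$$X(m^t)\preceq2X(\hat m^t)+2\beta\ell I\qquad\text{for all }t.$$

*Proof.* Assume $\beta>0$, as the claim is otherwise trivial. Let $Y_j=X(v^j)/\beta$, where $v^j$ is the indicator vector of trajectory $j$. Then $0\preceq Y_j\preceq I$, so $\exp(-Y_j)\preceq I-Y_j/2$. Hence $\log\mathbb E^j\exp(-Y_j)\preceq-\frac12\mathbb E^jY_j$.

Lieb's theorem implies $\mathbb E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp(H+\log\mathbb E\exp Y)$ for fixed symmetric $H$ and random symmetric $Y$ [20]. Therefore
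$$\operatorname{tr}\exp\sum_{j<t}\big(\tfrac12\mathbb E^jY_j-Y_j\big)$$
is a nonnegative supermartingale starting at $n$. Ville's inequality completes the proof. $\blacksquare$

**Part 1.** The conditional regret of episode $t$ is at most $W^t_{\rm shape}(\lambda^t)$. For Shaped VAPOR this was shown in Appendix B.5. For TS it follows from Lemma 1(2) and Theorem 2. Neither argument depends on the offsets.

Let $\delta=1/(N+1)$, $\ell=\log(n/\delta)\ge1$ and $y^t=(\lambda^t)^{[\delta]}$. By concavity and $y^t\ge(\delta/n)\bar\lambda$,
$$W^t_{\rm shape}(\lambda^t)\le2W^t_{\rm shape}(y^t)\le2\sqrt{2\ell}\ \mathcal S_{\Sigma(\hat m^t)}(y^t).$$
We have $\sum_{j<t}y^j\le m^t+\lambda^\circ$ and $X(\lambda^\circ)\preceq\beta I$. On the event of Lemma 4, it follows that
$$I+X\Big(\sum_{j<t}y^j\Big)\preceq3\ell(1+\beta)\big(I+X(\hat m^t)\big).$$
Inverting and applying Lemma 3 gives $\sum_t\mathcal S_{\Sigma(\hat m^t)}(y^t)\le\sqrt{3\ell(1+\beta)}\,\mathcal R_N$.

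The event fails with probability at most $\delta$. In that case each term is still at most $\mathcal R_1\le\mathcal R_N$. The Bayes regret is thus at most
$$2\sqrt{2\ell}\,\big(1+\sqrt{3\ell(1+\beta)}\big)\mathcal R_N\le8\ell\sqrt{1+\beta}\,\mathcal R_N .$$

**Part 2.** Let $\ell=\log(2nN/\delta)$. By Theorem 3 and a union bound, the regret is at most $2\sqrt{2\ell}\sum_t\mathcal S_{\Sigma(\hat m^t)}(\lambda^t)$ with probability at least $1-\delta$. On the event of Lemma 4,
$$I+X(m^t)\preceq2\ell(1+\beta)\big(I+X(\hat m^t)\big).$$
Lemma 3 then bounds the sum by $\sqrt{2\ell(1+\beta)}\,\mathcal R_N$.

**Part 3.** Let $y^1,\dots,y^N$ attain $\mathcal R_N$, and put $q^t=\sum_{j<t}y^j$. By Lemma 3, the function $f_t(m)=\mathcal S_{\Sigma(m)}(y^t)/\kappa_0$ has a subgradient $-a^t$ at $q^t$. Define
$$p^t=\sum_{j>t}a^j,\qquad\theta^t=-\mathbb E^tr-p^t .$$
The prices $p^t$ are deterministic, and the posterior mean reward in episode $t$ is $-p^t$.

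Consider any algorithm. Apply Lemma 1(1) at the point $y^t$, then Theorem 2, then the subgradient inequality. The conditional regret in episode $t$ is at least
$$\begin{aligned}W^t(y^t)+(p^t)^\top(\lambda^t-y^t)&\ge f_t(\hat m^t)+(p^t)^\top(\lambda^t-y^t)\\&\ge f_t(q^t)-(a^t)^\top(\hat m^t-q^t)+(p^t)^\top(\lambda^t-y^t).\end{aligned}$$
Since $\mathbb E\hat m^t-q^t=\sum_{j<t}(\mathbb E\lambda^j-y^j)$, exchanging the order of summation gives
$$\sum_t(a^t)^\top(\mathbb E\hat m^t-q^t)=\sum_j(p^j)^\top(\mathbb E\lambda^j-y^j).$$
The linear terms therefore cancel in expectation. The Bayes regret is at least $\sum_tf_t(q^t)=\mathcal R_N/\kappa_0$. $\blacksquare$

### B.8 Proof of Lemma 2

**A Bernstein bound.** Let $Q$ be Dirichlet with parameter $\alpha$, total mass $k$ and mean $\bar Q$. Let $f$ satisfy $\bar Qf=0$, $\bar Qf^2=v$ and $|f|\le H$. Write $Q_j=G_j/\sum_iG_i$ with independent $G_j\sim\mathrm{Gamma}(\alpha_j,1)$. The normalizing sum is independent of $Q$, so $kQf=\mathbb E[\sum_jG_jf_j\mid Q]$. By Jensen's inequality, for $|a|<1/H$,
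$$\log\mathbb E\exp(akQf)\le-\sum_j\alpha_j\log(1-af_j)\le\frac{ka^2v}{2(1-|a|H)} .$$
The sub-gamma tail bound [21, Section 2.4] gives
$$\mathbb P\Big(|Qf|>\sqrt{2v\ell/k}+H\ell/k\Big)\le2e^{-\ell}. \tag{6}$$

**An exact expansion.** Consider two deterministic policies, each found by backward induction with a fixed tie-breaking order. The first, $\pi^\star$, is optimal in the true MDP. The second, $\pi'$, is optimal for the dynamics $\bar P$ and the rewards $\xi-\frac32\Delta-\omega$.

Let $\pi$ be either policy. Let $V$ be its value function in the true MDP, and $x\in\Lambda$ its occupancy measure under $\bar P$. Put
$$D=V-\bar V,\qquad\zeta_e=(P_e-\bar P_e)D,\qquad v_e=\operatorname{Var}_{\bar P_e}(D).$$
For $e=(s,\pi(s))$, the Bellman equation reads $D(s)=-\Delta_e+\xi_e+\zeta_e+\bar P_eD$. So $D$ is the value function of $\pi$ under $\bar P$ for the rewards $-\Delta+\xi+\zeta$. In particular,
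$$\rho^\top D=x^\top(-\Delta+\xi+\zeta). \tag{7}$$

**Concentration.** For both policies, the values of $V$ on a layer depend only on the parameters of that layer and later ones. Hence $P_e$ is independent of the values of $V$ and $D$ on the next layer, and (6) applies conditionally on them. Note that $0\le V\le L$, $|D|\le L$, and
$$\xi_e+\zeta_e=r_e-\mu_e+(P_e-\bar P_e)V .$$
Outside an event of probability $2e^{-\ell}$, we have $|r_e-\mu_e|\le L\sqrt{2\ell/k_e}$. Outside another such event, (6) and the trivial bound $L$ give $|(P_e-\bar P_e)V|\le(1+2^{-1/2})L\sqrt{\ell/k_e}$. We also apply (6) to $\zeta_e$. With probability at least $1-10ne^{-\ell}$, both policies then satisfy, for all $e$,
$$|\zeta_e|\le\sqrt{2v_e\ell/k_e}+2L\ell/k_e,\qquad(\xi_e+\zeta_e)^2\le10L^2\ell/k_e. \tag{8}$$

**The remainder.** Fix parameters for which (8) holds, and let $q=\sum_ex_e\ell/k_e$. Let $\mathbf E$ denote expectation over a trajectory $e_1,\dots,e_L$ of $\pi$ under $\bar P$. From any state, the expected sum of the remaining gaps is the suboptimality of $\pi$ in the mean MDP, which is at most $L$. Therefore
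$$\mathbf E\Big(\sum_l\Delta_{e_l}\Big)^2\le2\,\mathbf E\sum_l\Delta_{e_l}\sum_{j\ge l}\Delta_{e_j}\le2L\,x^\top\Delta .$$
The law of total variance, used as in [5], together with (8) gives
$$\sum_ex_ev_e\le\mathbf E\Big(\sum_l(-\Delta+\xi+\zeta)_{e_l}\Big)^2\le4L\,x^\top\Delta+20L^3q .$$
By (8) and Cauchy–Schwarz,
$$|x^\top\zeta|\le\sqrt{8Lq\,x^\top\Delta}+\sqrt{40}\,L^{3/2}q+2Lq\le\tfrac12x^\top\Delta+13L^{3/2}q .$$
The last expression equals $x^\top(\frac12\Delta+\omega)$. Substituting in (7) with $\pi=\pi^\star$ proves the upper bound. Substituting with $\pi=\pi'$, and using $V^\star\ge V$, proves the lower bound. $\blacksquare$

### B.9 Proof of Theorem 5

Fix an episode and let $\mathcal G=\mathbb E\,\rho^\top(V^\star-\bar V)$ under the current posterior. Consider a policy with occupancy measure $\lambda$ under $\bar P$. By independence across layers, it has expected value $\mu^\top\lambda$ and visits $e$ with probability $\lambda_e$. Hence $\mathcal G\ge0$, and its expected regret is
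$$\operatorname{Reg}(\lambda)=\mathcal G+\Delta^\top\lambda .$$

We have $|\xi_e|\le L$ and $h(-\Delta)=0$. Each inequality of Lemma 2 can therefore fail by at most $L+L^2\le2L^2$. Taking expectations and using Lemma 1(1),
$$\max_\lambda\big\{W(\lambda)-(\tfrac32\Delta+\omega)^\top\lambda\big\}-\tfrac1N\ \le\ \mathcal G\ \le\ \max_\lambda\big\{W(\lambda)+(\omega-\tfrac12\Delta)^\top\lambda\big\}+\tfrac1N. \tag{9}$$
For any algorithm, summing over successive visits gives
$$\mathbb E\sum_t\sum_e\lambda^t_e/k^t_e\le n(1+\log N). \tag{10}$$
In particular, $\mathbb E\sum_t\big((\omega^t)^\top\lambda^t+1/N\big)\le E_N$.

**Lower bound.** By the left side of (9),
$$\tfrac32\operatorname{Reg}(\lambda)\ge\mathcal G+\tfrac32\Delta^\top\lambda\ge W(\lambda)-\omega^\top\lambda-1/N .$$
Summing over episodes proves the claim.

**Upper bound.** The right side of (9), the inequality $W\le W_{\rm pair}$ and the choice of $\hat\lambda$ give
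$$\operatorname{Reg}(\hat\lambda)\le2\mathcal G+\Delta^\top\hat\lambda\le2\big(W_{\rm pair}(\hat\lambda)+\omega^\top\hat\lambda+1/N\big).$$
The right side is nonnegative and concave in $\hat\lambda$, while $\operatorname{Reg}$ is affine and at most $L$. For $\lambda=\hat\lambda^{[\delta]}$ we obtain
$$\operatorname{Reg}(\lambda)\le2\big(W_{\rm pair}(\lambda)+\omega^\top\lambda+1/N\big)+\delta L .$$
Apply Theorem 1 with $d=n$ and $\gamma=1/(2nT)$, and sum over episodes.

**Worst-case rate.** Let $\bar v_e=\operatorname{Var}_{\bar P_e}(\bar V)$. By (6) and sub-Gaussianity, with probability at least $1-4ne^{-\ell}$, all $e$ satisfy
$$\xi_e\le u_e:=\sqrt{2\ell/k_e}\,\big(\nu+\sqrt{\bar v_e}\big)+L\ell/k_e .$$
Thus $W(\lambda)\le u^\top\lambda+1/N$. The flow equations and $\bar V(s)\ge\bar P_e\bar V\ge0$ give
$$\sum_e\lambda_e\bar v_e\le\sum_e\lambda_e\big(\bar V(s)^2-(\bar P_e\bar V)^2\big)\le2L\sum_e\lambda_e\big(\bar V(s)-\bar P_e\bar V\big)\le2L^2 .$$
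Since $\sum_e\lambda_e=L$, Cauchy–Schwarz and (10) yield
$$\mathbb E\sum_tW^t(\lambda^t)=\widetilde O\Big(\sqrt{nN(L\nu^2+L^2)}+Ln\Big).$$
Substituting $n\le SA$ and $T=NL$ completes the proof. $\blacksquare$
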